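# An Exact Convex Relaxation for Low Rank Fitting of Contiguous Tracks Under Locally Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a low rank matrix to partially observed point tracks is a basic step in structure from motion. Second order bilinear methods often solve this problem well. Their standard optimality guarantees, however, rely on restricted isometry or random sampling, and tracks from a video satisfy neither.

In this paper we give a semidefinite relaxation for the case where each column is observed on an interval of rows. We prove that it yields the exact global minimizer of the rank constrained least squares problem, and of the rank penalized problem for a range of weights. We assume that the data is a rank $r$ matrix plus locally small noise, that the rows are covered by a chain of well conditioned, fully observed blocks, and that each track spans a bounded number of these. The admissible noise level does not depend on the length of the sequence. The proof also gives a singular value gap test that certifies a stationary point. For generic factors, the relaxation is exact at small noise on precisely those interval patterns that determine the matrix.

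## 1. Introduction

In factorization approaches to structure from motion [2], the image coordinates of each tracked point form a column of an $m\times n$ matrix $M$ that is close to low rank. Points enter and leave the view, so only some entries are known. Let $W$ be the binary mask of known entries and let $\mathcal L(X)=\|W\odot(X-M)\|_F^2$. The two standard formulations are

$$\min_{\operatorname{rank}(X)\le r}\mathcal L(X) \tag{1}$$

and

$$\min_X\ \mu\operatorname{rank}(X)+\mathcal L(X). \tag{2}$$

For general masks, (1) is NP-hard already when $r=1$ [3]. In practice one writes $X=BC^\top$ and applies a damped Newton method or variable projection [4, 5].

Valtonen Örnhag, Olsson and Heyden [1] bring (2) within reach of these methods. They replace the rank term by $\mathcal R(X)=\sum_i f_\mu(\sigma_i(X))$, where $f_\mu(x)=\mu-\max(\sqrt\mu-x,0)^2$, and express $\mathcal R$ through a differentiable penalty on the factors. Their optimality theorem certifies a local minimizer of sufficiently low rank when certain singular values stay away from $\sqrt\mu$. It requires the restricted isometry property (RIP), which fails as soon as one entry is missing. Their experiments also indicate that lost tracks are much harder to handle than uniformly missing entries. This leaves a basic question. Can the global minimizer be computed, and recognized, for the patterns that a tracker produces?

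We answer this question for contiguous tracks, which may start and end anywhere, under local assumptions on conditioning, track length and noise. The main difficulty is the length of the sequence. At a fixed noise level per entry the total residual grows without bound, while the overlap between neighboring frames stays the same. An argument that treats the whole noise matrix as a small perturbation therefore cannot cover long sequences. We instead split the residual of a stationary point into short pieces, each of which satisfies the stationarity equations on its own.

Our contributions are the following.

- A semidefinite relaxation of (1) and (2) for contiguous tracks. It uses every observed entry and needs no initialization.
- A gap condition, free of RIP, under which a locally well conditioned stationary point is the unique global minimizer (Theorem 1).
- A proof that the relaxation is exact below a noise level that depends on local conditioning and track length, but not on the length of the sequence (Theorem 2). In this regime it has no shrinking bias.
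- Two results on the reach of this guarantee. For generic factors it applies, at small noise, to every identifiable interval pattern. For a Gaussian band model with track length $\ell\gtrsim r+\log m$, it tolerates noise within a factor $O(\sqrt r\log\ell)$ of the level at which tracks become uninformative.

### 1.1. Related Work

The certificate in [1] builds on [6]. Landscape results for bilinear formulations are known under RIP or random sampling [7, 8]. Under random sampling the nuclear norm also gives accurate estimates [9, 10], although its minimizer is shrunk and does not solve (1).

The closest convex approach to structured missing data is that of Larsson and Olsson [11], who add up convex envelopes over selected fully observed blocks. Their objective differs from (2), since entries outside the blocks are dropped and entries in overlaps are counted repeatedly. Our variables are modeled on the local null vectors used in the linear method of Jacobs [12], and we relax projections in the usual way [13]. Projection variables also underlie the relaxations in [14, 15]. As noted in [15], the compact unregularized relaxation given there is trivial unless some column is fully observed.

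Exact completion of banded patterns is classical [16]. Error bounds for noisy deterministic patterns are known for block propagation [17], sums of squares [18, 19] and blockwise nuclear norm estimators [20]. For monotone masks, [21] approximates (1) with an additive error and a larger rank. These results do not give the minimizer of (1) for noisy data.

Exactness of semidefinite relaxations under noise has been proved for rotation averaging [22] and phase synchronization [23], and [24] gives general conditions for it to persist under small perturbations. We know of no earlier result of this kind for (1) or (2) on contiguous tracks with a noise threshold independent of the sequence length.

## 2. A Relaxation by Nested Null Spaces

Throughout, column $j$ is observed on a nonempty interval of rows $I_j$, which we call track $j$. The missing entries of $M$ are set to zero, and $m_j$, $x_j$, $y_j$ denote columns of $M$, $X$, $Y$. We write $X[I,J]$ for a submatrix, $B[I]$ for a set of rows, and $X|_J$ for $X$ with the columns outside $J$ set to zero. The $m\times m$ matrix $D_I$ is the projection onto the coordinates in $I$.

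For every interval $I$ contained in some track we introduce a symmetric $m\times m$ variable $Q_I$, and we write $\Pi_I=D_I-Q_I$. The relaxation of (2) is

$$
\begin{aligned}
\min_{Q,\rho}\quad & \mu\rho+\sum_{j=1}^n m_j^\top Q_{I_j}m_j\\
\text{s.t.}\quad & 0\preceq Q_I\preceq D_I,\qquad \operatorname{tr}\Pi_I\le\rho,\qquad Q_I\preceq Q_{I'}\ \text{ for } I\subset I'.
\end{aligned}\tag{3}
$$

The relaxation of (1) is obtained by fixing $\rho=r\ge1$ and dropping the term $\mu\rho$.

**Lemma 1.** *Given $Y$, let $Q_I$ be the orthogonal projection onto the vectors $v$ that are supported on $I$ and satisfy $v^\top Y=0$. Then $(Q,\rho)$ is feasible for every $\rho\ge\operatorname{rank}(Y)$, and*

$$\mathcal L(Y)=\sum_j m_j^\top Q_{I_j}m_j+\sum_j\|\Pi_{I_j}m_j-D_{I_j}y_j\|^2. \tag{4}$$

*Proof.* These null spaces grow with $I$, and $\Pi_I$ projects onto the range of $D_IY$. This gives feasibility. Since $D_{I_j}y_j$ lies in the range of $\Pi_{I_j}$, equation (4) is the Pythagorean theorem. ∎

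Hence both relaxations give lower bounds. We call a relaxation **exact** if the original problem has a unique minimizer $\hat X$, the optimal values agree, and every optimal $Q$ returns the observed part of $\hat X$ through $D_{I_j}\hat x_j=\Pi_{I_j}m_j$.

Each $Q_I$ is supported on $I\times I$, and the last constraint is only needed when $I'$ has one more row than $I$. If the tracks have length at most $\ell$, the program therefore has $O(m\ell)$ matrix inequalities of order at most $\ell$. The choice $\Pi_I=2^{-|I|}D_I$ is strictly feasible on these supports when $\rho\ge1$, and we may bound $\rho$ by $m+1$. For rational data, a feasible point within $\epsilon$ of optimal can thus be found in time polynomial in the input size and $\log(1/\epsilon)$ [25].

## 3. Local Conditioning and Optimality

In this section we give conditions under which a stationary point is globally optimal. The objects introduced here do not enter (3).

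**Anchors.** Let $A_1,\dots,A_T$, with $T\ge2$, be intervals that cover all rows and whose first and last rows both increase strictly with the index. We call them anchors. They may overlap. We assume that *every track contains at least one anchor and meets at most $q$ anchors*, where $q\ge2$. Let $V_t$ be the set of tracks that contain $A_t$, and for $t<T$ put

$$R_t=A_t\cup A_{t+1},\qquad J_t=V_t\cap V_{t+1}.$$

The blocks $A_t\times V_t$ and $R_t\times J_t$ are fully observed. Let $G_t$ be the set of tracks whose first contained anchor is $A_t$. These groups partition the tracks. Finally, let $U_t=G_{t-q+1}\cup\dots\cup G_{t+1}$, ignoring indices below 1. Then $V_t\cup V_{t+1}\subset U_t$.

We say that $X=BC^\top$, where $B$ and $C$ have $r$ columns, is **$(\sigma,\gamma)$-regular** if $\sigma>0$, $\gamma\ge1$ and

$$
\begin{gathered}
\sigma_r(X[A_t,J_t])\ge\sigma,\qquad \sigma_r(X[A_{t+1},J_t])\ge\sigma,\\
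\|B[R_s]z\|\le\gamma\|B[A_t]z\|,\qquad \|C[V_s]z\|\le\gamma\|C[J_t]z\|
\end{gathered}\tag{5}
$$

for all $z\in\mathbb R^r$ and all indices with $|s-t|\le q$ for which the sets are defined. Thus $\sigma$ measures the signal shared by neighboring anchors, and $\gamma$ bounds extrapolation over the length of a track. The constant $\gamma$ depends only on the row and column spaces of $X$. There is no restriction on $\sigma_1(X)/\sigma_r(X)$.

Any matrix of rank at most $r$ that satisfies the first line of (5) obeys

$$X[A_{t+1},:]=X[A_{t+1},J_t]\,X[A_t,J_t]^\dagger\,X[A_t,:], \tag{6}$$

and the same identity holds with the two anchors exchanged. Every column is observed on some anchor, so the observed entries determine the whole matrix.

**A norm for the noise.** Write $\|H\|_{(2r)}^2=\sum_{i\le 2r}\sigma_i(H)^2$. A *tile* is a matrix supported on a fully observed rectangle. A *layer* is a sum of tiles $H_k$ whose rectangles have disjoint column sets, and its cost is $(\sum_k\|H_k\|_{(2r)}^2)^{1/2}$. For $H$ supported on the observed entries, let $\|H\|_\star$ be the infimum of the total cost over all ways of writing $H$ as a sum of layers.

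This is a norm, and it does not increase when rows or columns are set to zero. It satisfies

$$\|H\|_{(2r)}\le\|H\|_\star\le\|H\|_F,\qquad |\langle H,Y\rangle|\le\|H\|_\star\|W\odot Y\|_F\ \text{ if }\operatorname{rank}(Y)\le2r. \tag{7}$$

The last inequality follows from von Neumann's trace inequality on each tile and Cauchy–Schwarz within each layer, and it implies the first. The bound by $\|H\|_F$ follows by using single columns as tiles. The hypotheses of Theorems 1 and 2 can therefore be checked with the Frobenius norm. The smaller norm matters for random noise.

We call a rank $r$ matrix $X=BC^\top$ **stationary** if its residual $E=W\odot(M-X)$ satisfies $B^\top E=0$ and $EC=0$. This says that the gradient of $\mathcal L(BC^\top)$ vanishes. The next two results are proved in Appendix A.

**Lemma 2.** *Let $X$ be stationary and $(\sigma,\gamma)$-regular. Its residual has an explicit decomposition $E=\sum_{t<T}E_t$, where $E_t$ is supported on the observed entries of $R_t\times(V_t\cup V_{t+1})$ and*

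$$B^\top E_t=0,\qquad E_tC=0,\qquad \|E_t\|_\star\le5\sqrt q\,\gamma\,\big\|E|_{U_t}\big\|_\star .$$

**Theorem 1.** *Let $X$ be stationary and $(\sigma,\gamma)$-regular, and put $\varepsilon=\max_t\|E_t\|_\star$. Suppose that $\mu>0$ and*

$$6\sqrt q\,\gamma^2\varepsilon\ \le\ \sqrt{\frac{\mu}{T-1}}\ \le\ \frac{\sigma}{2\sqrt q}. \tag{8}$$

*Then $X$ is the unique minimizer of both (1) and (2), and both relaxations are exact. Moreover, every feasible point of (3) satisfies*

$$\mu\rho+\sum_jm_j^\top Q_{I_j}m_j\ \ge\ \mu r+\mathcal L(X)+\frac18\sum_j\|\Pi_{I_j}m_j-D_{I_j}x_j\|^2. \tag{9}$$

As in [1], the regularization weight has to fall in a gap between residual and signal. Here both sides of the gap are measured locally, and the conclusion for (2) covers matrices of every rank. For (1) alone, a suitable $\mu$ exists whenever $\varepsilon\le\sigma/(12q\gamma^2)$. The test does not require solving (3). If (3) is solved to accuracy $\epsilon$, then (9) gives the observed entries of $X$ to within $\sqrt{8\epsilon}$ in Frobenius norm.

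The theorem also applies to the formulation in [1]. Since $f_\mu'$ vanishes on $[\sqrt\mu,\infty)$, a stationary point of that formulation in SVD form, with all nonzero singular values at least $\sqrt\mu$, is stationary in our sense. Furthermore, any minimizer of (2) minimizes $\mathcal R+\mathcal L$. Indeed, given $Y$, fill the missing entries of $M$ with those of $Y$ and hard threshold the singular values at $\sqrt\mu$. The resulting matrix $Y'$ satisfies $\mu\operatorname{rank}(Y')+\mathcal L(Y')\le\mathcal R(Y)+\mathcal L(Y)$ by [11], while $\mathcal R\le\mu\operatorname{rank}$ everywhere.

## 4. Exactness for Sequences of Any Length

Theorem 1 assumes that a suitable stationary point is at hand. Our main result shows that one exists whenever the noise is small on each group of tracks.

**Theorem 2.** *Let the tracks and anchors be as in Section 3. Let $X_0$ be $(\sigma,\gamma)$-regular of rank $r$, and let $M=W\odot X_0+N$, where $N$ is supported on the observed entries. Suppose that*

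$$\nu:=\max_t\big\|N|_{G_t}\big\|_\star\ \le\ \frac{\sigma}{4\cdot10^5\,q^4\gamma^4}. \tag{10}$$

*Then (1) has a unique minimizer $\hat X$, its relaxation is exact, and*

$$\big\|W\odot(\hat X-X_0)|_{G_t}\big\|_F\le62\,q^2\gamma\,\nu\qquad\text{for every }t.$$

*If in addition $\mu>0$ satisfies*

$$10^5q^{7/2}\gamma^4\nu\ \le\ \sqrt{\frac{\mu}{T-1}}\ \le\ \frac{\sigma}{4\sqrt q}, \tag{11}$$

*then $\hat X$ is the unique minimizer of (2), and (3) is exact.*

The proof is given in Appendix A. Condition (10) says precisely that the interval (11) is nonempty. It involves none of $m$, $n$ and $T$. The noise may be adversarial, and in a long sequence its total energy may exceed $\sigma^2$ by an arbitrary factor. We have not optimized the constants.

The tracking failure pattern of [1], in which all tracks start in the first frame, is the case $T=q=2$. One takes $A_1$ to be the rows that all tracks share and $A_2$ to be the remaining rows. Then $J_1$ consists of the tracks that are never lost.

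## 5. Examples

We now examine how restrictive the assumptions on the pattern, the noise and the track length are.

### 5.1. Identifiable Patterns

The equivalence of the first two conditions below is in the spirit of classical completion theory [16]. The new part is the third.

**Corollary 1.** *Let the tracks be contiguous, with $m>r$ and $n\ge r$. Let $X_0=B_0C_0^\top$, where each factor has $r$ columns and any $r$ of its rows are linearly independent. The following are equivalent.*

1. *No other matrix of rank at most $r$ has the same observed entries as $X_0$.*
2. *Every track has at least $r$ rows, and any $r+1$ consecutive rows are contained in at least $r$ tracks.*
3. *The relaxation of (1) is exact for all data sufficiently close to $W\odot X_0$.*

*Proof.* Under condition 2, take all intervals of $r$ rows as anchors. Then (5) holds for some $\sigma$ and $\gamma$, and Theorem 2 gives condition 3. Condition 3 gives condition 1 on taking $M=W\odot X_0$.

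It remains to show that condition 1 fails when condition 2 does. Let $b_i^\top$ and $c_j^\top$ be the rows of the factors. If $|I_j|<r$, we can add a nonzero null vector of $B_0[I_j]$ to $c_j$.

Suppose instead that fewer than $r$ tracks contain the rows $t,\dots,t+r$. Choose $u\ne0$ orthogonal to $b_{t+1},\dots,b_{t+r-1}$, and choose $v\ne0$ orthogonal to the $c_j$ of those tracks. Scale $v$ so that $H=\mathrm{Id}+uv^\top$ is invertible. Replace $b_i^\top$ by $b_i^\top H$ for $i>t$, and replace $c_j$ by $H^{-1}c_j$ for the tracks that end at or after row $t+r$. No observed entry changes. However, some $j$ has $v^\top c_j\ne0$, and both $b_t^\top u$ and $b_{t+r}^\top u$ are nonzero. Hence entry $(t,j)$ or entry $(t+r,j)$ changes. ∎

### 5.2. Gaussian Noise

With independent Gaussian noise, (1) is the maximum likelihood problem. We use the following standard facts [26]. A 1-Lipschitz function of standard Gaussian variables has variance at most 1, and it exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. For an $a\times b$ standard Gaussian matrix with $a\ge b$, the expected extreme singular values lie between $\sqrt a-\sqrt b$ and $\sqrt a+\sqrt b$.

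**Lemma 3.** *Suppose that all tracks have length at most $\ell$, that $|G_t|\le n_0$ for all $t$, and that the observed entries of $N$ are independent $\mathcal N(0,\eta^2)$. With probability at least $1-p$,*

$$\nu\le\eta\Big(5\log_2(2\ell)\sqrt{r(\ell+n_0)}+\sqrt{2\ln(T/p)}\Big).$$

*Proof.* Cut each track in $G_t$ just before the first row of $A_t$. Working outward from the cut, split each part into dyadic intervals according to the binary digits of its length, longest interval first. For a fixed side and a fixed interval length, group the tracks by the interval they use. This gives at most $2\log_2(2\ell)$ layers. The tiles of one layer have at most $\ell$ rows and $n_0$ columns in total.

An $a\times b$ tile $H$ has
$$\mathbb E\|H\|_{(2r)}^2\le2r\eta^2\big((\sqrt a+\sqrt b)^2+1\big)\le6r\eta^2(a+b).$$
Each layer therefore has expected cost at most $\eta\sqrt{6r(\ell+n_0)}$. By (7), the norm $\|\cdot\|_\star$ is 1-Lipschitz. Concentration and a union bound over $t$ finish the proof. ∎

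As a concrete model, let $m=Tk$ with $T\ge2$, and take one track $[i,i+3k-1]\cap[1,m]$ for each integer $i$ from $1-2k$ to $m-k+1$. This is a band with $\ell=3k$. Let $B_0$ and $C_0$ have independent standard Gaussian entries, as in the synthetic experiment of [1], and let the noise be as in Lemma 3.

**Corollary 2.** *There is an absolute constant $c>0$ such that the following holds in this model for every $0<p<1$. If*

$$k\ge\max\{16r,\ 32\ln(16T/p)\}\qquad\text{and}\qquad\eta\le\frac{c\sqrt{k/r}}{\log k},$$

*then the relaxation of (1) is exact with probability at least $1-p$.*

*Proof.* Use disjoint anchors of length $k$. Then we may take $q=4$, and $|V_t|=2k+1$, $|J_t|=k+1$. A standard Gaussian $a\times r$ matrix with $a\ge k$ has all singular values in $[\sqrt a/2,3\sqrt a/2]$, except with probability $2e^{-k/32}$. Apply this to the at most $4T$ matrices $B_0[A_t]$, $B_0[R_t]$, $C_0[V_t]$ and $C_0[J_t]$. It follows that $X_0$ is $(k/4,3\sqrt2)$-regular with probability at least $1-p/2$. With the same probability, Lemma 3 gives $\nu=O(\eta\sqrt{rk}\log k)$. Hence (10) holds when $c$ is small enough. ∎

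For fixed $r$ and large $k$, the noise may thus be much larger than a typical entry of $X_0$. There is little room for more. Even when $B_0$ is known, the posterior covariance of $c_j$ is $(\mathrm{Id}+B_0[I_j]^\top B_0[I_j]/\eta^2)^{-1}$. By Jensen's inequality, its expectation is at least $(1+\ell/\eta^2)^{-1}\mathrm{Id}$. A track therefore says almost nothing about its point when $\eta\gg\sqrt\ell$. Corollary 2 reaches this level up to a factor $O(\sqrt r\log\ell)$.

### 5.3. Long Tracks

The dependence on $q$ in (10) cannot be removed. Let $r=1$, let $m$ be even and let $0<\nu<1$. Take the $m-1$ tracks $\{i,i+1\}$, each with noise-free data $(1,1)$. Add one complete track with zero signal and with noise of norm $\nu$, proportional to $2i-m-1$ in row $i$. With single rows as anchors, $X_0$ is $(1,\sqrt2)$-regular and $q=m$.

The data is invariant under reversing the rows and the order of the short tracks while negating the long track. A unique minimizer would therefore have a column space spanned by an even or an odd vector. An even vector costs $\nu^2$ on the long track, and an odd vector costs 2 on the middle short track. The vector with entries $m+i$, however, has total cost at most $1/(2m)+63\nu^2/64$. So (1) has no unique minimizer once $q>32/\nu^2$.

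## 6. Conclusions

For contiguous tracks with bounded span, well conditioned overlaps and locally small noise, low rank least squares fitting is solved exactly by a convex program, however long the sequence is. The same analysis gives a test that can certify the output of a bilinear method without RIP.

The results do not show that a local method reaches the minimizer from an arbitrary start. They do not cover tracks with gaps or perspective objectives such as pOSE. The constant in (10) is very conservative, and we have not measured numerically how much noise the relaxation tolerates in practice.

## References

[1] M. Valtonen Örnhag, C. Olsson, A. Heyden. Bilinear parameterization for differentiable rank-regularization. arXiv:1811.11088.

[2] C. Tomasi, T. Kanade. Shape and motion from image streams under orthography: a factorization method. *IJCV*, 1992.

[3] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.

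[4] A. Buchanan, A. Fitzgibbon. Damped Newton algorithms for matrix factorization with missing data. *CVPR*, 2005.

[5] J. H. Hong, A. Fitzgibbon. Secrets of matrix factorization: approximations, numerics, manifold optimization and random restarts. *ICCV*, 2015.

[6] C. Olsson, M. Carlsson, F. Andersson, V. Larsson. Non-convex rank/sparsity regularization and local minima. *ICCV*, 2017.

[7] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*, 2017.

[8] A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[9] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[10] Y. Chen, Y. Chi, J. Fan, C. Ma, Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 2020.

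[11] V. Larsson, C. Olsson. Convex low rank approximation. *IJCV*, 2016.

[12] D. Jacobs. Linear fitting with missing data for structure-from-motion. *CVIU*, 2001.

[13] M. Overton, R. Womersley. On the sum of the largest eigenvalues of a symmetric matrix. *SIAM J. Matrix Anal. Appl.*, 1992.

[14] D. Bertsimas, R. Cory-Wright, J. Pauphilet. Mixed-projection conic optimization: a new paradigm for modeling rank constraints. *Oper. Res.*, 2022.

[15] R. Cory-Wright, J. Pauphilet. Compact lifted relaxations for low-rank optimization. arXiv:2603.20228.

[16] H. Woerdeman. Minimal rank completions of partial banded matrices. *Linear Multilinear Algebra*, 1993.

[17] W. Bishop, B. Yu. Deterministic symmetric positive semidefinite matrix completion. *NIPS*, 2014.

[18] A. Cosse, L. Demanet. Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation. *Found. Comput. Math.*, 2021.

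[19] A. Cosse. Infinite families of graphs and stable completion of arbitrary matrices, Part I. arXiv:2512.24468.

[20] J. Choi, M. Yuan. Matrix completion when missing is not at random and its applications in causal panel data models. arXiv:2308.02364.

[21] C. Musco, C. Musco, D. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. arXiv:1904.09841.

[22] A. Eriksson, C. Olsson, F. Kahl, T.-J. Chin. Rotation averaging and strong duality. *CVPR*, 2018.

[23] Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.*, 2018.

[24] D. Cifuentes, S. Agarwal, P. Parrilo, R. Thomas. On the local stability of semidefinite relaxations. *Math. Program.*, 2022.

[25] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[26] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

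[27] D. Szyld. The many proofs of an identity on the norm of oblique projections. *Numer. Algorithms*, 2006.

[28] J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.*, 1973.

## A. Proofs

### A.1. Splitting the Residual

The block $A_t\times V_t$ separates the pattern into an earlier and a later part. We cut the residual there and restore the stationarity equations by a correction inside the block.

*Proof of Lemma 2.* Let $\alpha_t$ be the first row of $A_t$, and let $t_j$ be the index of the last anchor contained in track $j$. For $t<T$, let $K_t$ keep the entries $E_{ij}$ with $i<\alpha_t$ or $t_j<t$, and set the others to zero. In particular, $K_1=0$.

Rows before $A_t$ are kept in full. Rows after $A_t$ are zero, because a track with $t_j<t$ ends before the last row of $A_t$. Since $EC=0$, the matrix $K_tC$ is supported on the rows $A_t$.

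Likewise, columns with $t_j<t$ are kept in full. Any other column outside $V_t$ starts after row $\alpha_t$ and is zero in $K_t$. Since $B^\top E=0$, the matrix $B^\top K_t$ is supported on the columns $V_t$.

Let $Z=(K_tC)[A_t]$, $Z'=(B^\top K_t)[:,V_t]$ and $P=B[A_t]B[A_t]^\dagger$. Define $F_t$ to vanish outside $A_t\times V_t$, and on this block put

$$F_t=(\mathrm{Id}-P)\,Z\,C[V_t]^\dagger+(B[A_t]^\dagger)^\top Z'. \tag{12}$$

Because $Z'C[V_t]=B[A_t]^\top Z$, we get $B^\top F_t=B^\top K_t$ and $F_tC=K_tC$. Now set

$$L_t=K_t-F_t\quad(t<T),\qquad L_T=E,\qquad E_t=L_{t+1}-L_t.$$

Since $L_1=0$, the $E_t$ sum to $E$. Each satisfies $B^\top E_t=0$ and $E_tC=0$.

We next check the supports. For $t\le T-2$, the matrix $K_{t+1}-K_t$ is the restriction of $E$ to

$$\{i\ge\alpha_t,\ t_j=t\}\ \cup\ \{\alpha_t\le i<\alpha_{t+1},\ t_j>t\}.$$

The observed entries of the first set lie in $R_t\times V_t$, and those of the second lie in $R_t\times V_{t+1}$. The matrix $E-K_{T-1}$ is the restriction of $E$ to $R_{T-1}\times(V_{T-1}\cup V_T)$. This proves the support claim. It also shows that these terms contribute at most $2\|E|_{U_t}\|_\star$ to $\|E_t\|_\star$.

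It remains to bound $F_t$ for $1<t<T$. We have
$$Z=E[A_t,S]\,C[S],\qquad Z'=B[S']^\top E[S',V_t].$$
Here $S$ consists of the tracks that meet $A_t$ and have $t_j<t$, and $S'$ consists of the rows before $A_t$ that are seen by tracks in $V_t$. The set $S$ is covered by the sets $V_s$ with $t-q<s<t$, and $S'$ is covered by the corresponding $R_s$. Since $J_{t-1}\subset V_t$, condition (5) gives

$$\|C[S]\,C[V_t]^\dagger\|_2\le\sqrt q\,\gamma,\qquad\|B[S']\,B[A_t]^\dagger\|_2\le\sqrt q\,\gamma .$$

Both matrices have rank at most $r$, and the two terms of (12) are orthogonal. By (7),
$$\|F_t\|_\star\le\|F_t\|_F\le\sqrt{2q}\,\gamma\,\big\|E|_{S\cup V_t}\big\|_\star .$$
Finally, $S\cup V_t$ is contained in both $U_{t-1}$ and $U_t$, and $2+2\sqrt{2q}\,\gamma\le5\sqrt q\,\gamma$. ∎

### A.2. The Certificate

Two consequences of feasibility will be used repeatedly. If $I\subset I'$ and $e$ is supported on $I$, then for every $x$

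$$e^\top\Pi_{I'}e\le e^\top\Pi_Ie,\qquad|e^\top(Q_{I'}-Q_I)x|^2\le(e^\top\Pi_Ie)(x^\top Q_{I'}x). \tag{13}$$

The first follows from $Q_I\preceq Q_{I'}$. The second is Cauchy–Schwarz for the positive semidefinite matrix $Q_{I'}-Q_I$, combined with $e^\top Q_{I'}e\le\|e\|^2$.

**Lemma 4.** *Let $X$ and $E_t$ be as in Lemma 2, and let $(Q,\rho)$ be feasible. For $j\in V_t\cup V_{t+1}$, let $e_{tj}$ be column $j$ of $E_t$ and put $I_{tj}=I_j\cap R_t$. Define*

$$h_t=\sum_{j\in J_t}x_j^\top Q_{R_t}x_j,\qquad\theta_t=\frac{h_t}{\sigma^2}+\rho-r,\qquad\omega_t=\sum_je_{tj}^\top\Pi_{I_{tj}}e_{tj}.$$

*Then $\theta_t\ge0$ and*

$$\omega_t\le2\gamma^2\|E_t\|_\star^2\,\theta_t,\qquad\Big|\sum_je_{tj}^\top Q_{I_{tj}}x_j\Big|\le\gamma\sqrt{2\omega_th_t}. \tag{14}$$

*Proof.* Let $I\subset R_t$ be an interval that contains $A_t$ or $A_{t+1}$, and let $P_I$ be the orthogonal projection onto the range of $D_IB$. By (5), $\sigma^2P_I\preceq\sum_{j\in J_t}D_Ix_jx_j^\top D_I$. Since $Q_I\preceq Q_{R_t}$, this gives $\sigma^2\operatorname{tr}(P_IQ_I)\le h_t$. Hence

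$$0\le\operatorname{tr}\big((D_I-P_I)\Pi_I\big)=\operatorname{tr}\Pi_I-r+\operatorname{tr}(P_IQ_I)\le\theta_t. \tag{15}$$

For $s\in\{t,t+1\}$ and $y$ supported on $R_t$, let
$$\Phi_sy=y-(B[A_s]^\dagger)^\top B^\top y,$$
where the correction is placed on the rows $A_s$. This is an oblique projection onto the vectors orthogonal to the columns of $B$. Its complementary projection is nonzero and has norm at most $\gamma$ by (5). Nontrivial complementary projections have equal norms [27], so $\|\Phi_s\|_2\le\gamma$.

Put $s(j)=t$ for $j\in V_t$, and $s(j)=t+1$ otherwise. For a matrix $H$ supported on the observed entries of $R_t\times(V_t\cup V_{t+1})$, with columns $g_j$, define the seminorm

$$\phi(H)=\Big(\sum_j(\Phi_{s(j)}g_j)^\top\Pi_{I_{tj}}(\Phi_{s(j)}g_j)\Big)^{1/2}.$$

Since $B^\top E_t=0$, we have $\phi(E_t)^2=\omega_t$.

Suppose that $H$ is a tile, and consider its columns with a fixed value $s(j)=s$. The intersection $I$ of their intervals $I_{tj}$ contains $A_s$ and the rows of the tile. The vectors $\Phi_sg_j$ therefore lie in the range of $D_I-P_I$. By (13) and (15), these columns contribute at most $\gamma^2\sigma_1(H)^2\theta_t$ to $\phi(H)^2$. There are two values of $s$, so $\phi(H)^2\le2\gamma^2\theta_t\|H\|_{(2r)}^2$.

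The quantity $\phi^2$ is additive over the tiles of a layer, and $\phi$ is subadditive over layers. Any decomposition of $E_t$ can be restricted to $R_t\times(V_t\cup V_{t+1})$ without increasing its cost. This proves the first bound in (14).

For the second, $E_tC=0$ implies $\sum_je_{tj}^\top Q_{R_t}x_j=0$. Subtracting this identity and using (13) gives

$$\Big|\sum_je_{tj}^\top Q_{I_{tj}}x_j\Big|^2\le\omega_t\sum_{j\in V_t\cup V_{t+1}}x_j^\top Q_{R_t}x_j\le2\gamma^2\omega_th_t .$$

The last step uses $C[V_s]^\top C[V_s]\preceq\gamma^2C[J_t]^\top C[J_t]$ for $s=t,t+1$. ∎

*Proof of Theorem 1.* Let $(Q,\rho)$ be feasible and let $e_j$ be the columns of $E$. Put

$$a=\sum_jx_j^\top Q_{I_j}x_j,\qquad b=\sum_je_j^\top\Pi_{I_j}e_j,\qquad\chi=\sum_je_j^\top Q_{I_j}x_j,\qquad\omega=\sum_t\omega_t.$$

Since $m_j=x_j+e_j$ on $I_j$,

$$\sum_jm_j^\top Q_{I_j}m_j=\mathcal L(X)+a+2\chi-b. \tag{16}$$

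A track belongs to $V_t\cup V_{t+1}$ for at most $q+1$ values of $t$, and to $J_t$ for at most $q-1$ values. With (13) and the monotonicity of $Q$, this gives
$$b\le(q+1)\omega,\qquad\sum_th_t\le(q-1)a.$$

In $\chi$, write $e_j=\sum_te_{tj}$ and split $Q_{I_j}=(Q_{I_j}-Q_{I_{tj}})+Q_{I_{tj}}$. Applying (13) to the first part and (14) to the second, we obtain

$$|\chi|\le\sqrt{(q+1)\omega a}+\gamma\sqrt{2(q-1)\omega a}\le\gamma\sqrt{6q\,\omega a}.$$

Thus $2|\chi|\le a/2+12q\gamma^2\omega$. Also $\frac54b\le2q\omega$, because $q\ge2$. It follows that

$$a+2\chi-b\ \ge\ \frac a2+\frac b4-14q\gamma^2\omega. \tag{17}$$

Put $\lambda=\mu/(T-1)$. By (14) and the two inequalities in (8),

$$14q\gamma^2\omega\le28q\gamma^4\varepsilon^2\sum_t\theta_t\le\lambda\sum_t\theta_t\le\frac{\lambda qa}{\sigma^2}+\mu(\rho-r)\le\frac a4+\mu(\rho-r).$$

Together with (16) and (17), this shows that the objective of (3) is at least $\mu r+\mathcal L(X)+(a+b)/4$. Now $\Pi_{I_j}m_j-D_{I_j}x_j=\Pi_{I_j}e_j-Q_{I_j}x_j$, and the squared norms of these vectors sum to at most $2(a+b)$. This proves (9).

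Next apply (9) to the feasible point of Lemma 1 and use (4). Since $\frac18\|u-x\|^2+\|u-y\|^2\ge\frac19\|x-y\|^2$, we get

$$\mu\rho+\mathcal L(Y)\ge\mu r+\mathcal L(X)+\tfrac19\|W\odot(Y-X)\|_F^2\qquad\text{whenever }\rho\ge\operatorname{rank}(Y). \tag{18}$$

Taking $\rho=r$ shows that $X$ minimizes (1), and taking $\rho=\operatorname{rank}(Y)$ shows that it minimizes (2). Any other minimizer has the same observed entries and has rank at most $r$, so it equals $X$ by (6). Exactness of both relaxations follows from (9) and Lemma 1. ∎

### A.3. Existence of a Certified Point

In this part $X_0=B_0C_0^\top$ is $(\sigma,\gamma)$-regular. For a matrix $X$ define

$$d_t=\big\|W\odot(X-X_0)|_{G_t}\big\|_F,\qquad d(X)=\max_td_t,\qquad\bar d=\frac{\sigma}{3000\,q^2\gamma^3}.$$

We first show that regularity survives perturbations that are small on each group.

**Lemma 5.** *If $\operatorname{rank}(X)\le r$ and $d(X)\le\bar d$, then $X$ is $(\sigma/2,2\gamma)$-regular.*

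*Proof.* The set $V_u$ meets at most $q$ groups. On each of the blocks $A_u\times V_u$ and $R_u\times J_u$, the matrices $X$ and $X_0$ therefore differ by at most $\sqrt q\,\bar d$ in norm. Weyl's inequality gives the first line of (5) with $\sigma/2$. In particular, $X=BC^\top$ has rank $r$. Put $\kappa=2\sqrt q\,\bar d/\sigma$, so that $(2q+2)\gamma\kappa\le\frac12$.

Fix $z$ and indices with $|s-t|\le q$. Let $u$ range over $t,\dots,s$ if $s\ge t$, and over $s,\dots,t-1$ otherwise. Put $\beta=\max_u\|B[R_u]z\|$.

For each $u$, write $B[R_u]z=X[R_u,J_u]y$ with $\|y\|\le2\beta/\sigma$, and set $z_u=C_0[J_u]^\top y$. Then
$$\|B_0[R_u]z_u-B[R_u]z\|\le\kappa\beta.$$
Since $A_{u+1}$ lies in both $R_u$ and $R_{u+1}$, consecutive vectors satisfy $\|B_0[A_{u+1}](z_u-z_{u+1})\|\le2\kappa\beta$.

One end $u_0$ of the range has $A_t\subset R_{u_0}$. We pass from $z_{u_0}$ to $z_u$ in at most $q$ steps and apply (5) for $X_0$ to each term. This gives

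$$\|B[R_u]z\|\le\kappa\beta+\gamma\big(\|B[A_t]z\|+\kappa\beta\big)+2q\gamma\kappa\beta\le\gamma\|B[A_t]z\|+\frac\beta2 .$$

Maximizing over $u$ yields $\beta\le2\gamma\|B[A_t]z\|$, as required.

The argument for $C$ is the transpose. It uses the blocks $A_u\times V_u$, with $V_u$ in place of $R_u$ and with the overlaps $J_u$ in place of the anchors. The index $u$ ranges over $s,\dots,t$ if $s\le t$, and over $t+1,\dots,s$ otherwise. ∎

The next lemma shows that errors in the observed entries do not accumulate along the sequence. Its proof uses slowly varying exponential weights, as in the decay estimates of Combes and Thomas [28].

**Lemma 6.** *Let $M=W\odot X_0+N$, with $\|N|_{G_t}\|_\star\le\nu$ for all $t$. If $X$ is stationary and $d(X)\le\bar d$, then*

$$d(X)\le62q^2\gamma\nu,\qquad\max_t\|E_t\|_\star\le900q^3\gamma^2\nu.$$

*Proof.* By Lemma 5, $X$ is $(\sigma/2,2\gamma)$-regular. Let $\Delta=W\odot(X-X_0)$ and $\delta_t=\|\Delta|_{U_t}\|_F$, so that $\delta_t\le\sqrt{2q}\,d(X)$. Since $E=N-\Delta$, Lemma 2 gives

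$$\|E_t\|_\star\le10\sqrt q\,\gamma\,(2q\nu+\delta_t). \tag{19}$$

We first show that $E_t$ is nearly orthogonal to $\Delta$. Take $Q$ from Lemma 1 with $Y=X_0$ and $\rho=r$. Then $h_t\le\delta_t^2$, and Lemma 4 gives $\sqrt{\omega_t}\le4\sqrt2\,\gamma\|E_t\|_\star\delta_t/\sigma$. Since $Q_{I_{tj}}y_j=0$,

$$e_{tj}^\top(x_j-y_j)=e_{tj}^\top\Pi_{I_{tj}}(x_j-y_j)+e_{tj}^\top Q_{I_{tj}}x_j .$$

Summing over $j$ and using (14), we obtain

$$|\langle E_t,\Delta\rangle|\le(1+2\sqrt2\,\gamma)\sqrt{\omega_t}\,\delta_t\le\frac{24\gamma^2}{\sigma}\|E_t\|_\star\delta_t^2. \tag{20}$$

Now fix an index $t_0$ and put

$$\xi=160q^{5/2}\gamma,\qquad w_s=e^{-|s-t_0|/\xi},\qquad\mathcal E=\sum_sw_sd_s^2,\qquad\Lambda=\sum_sw_s\le3\xi .$$

For $|s-t|\le q$ we have $|w_s-w_t|\le(2q/\xi)w_t$. Each group lies in at most $q+1$ of the sets $U_t$, so $\sum_tw_t\delta_t^2\le2q\mathcal E$.

Let $\Omega$ be the diagonal matrix that multiplies the columns in $G_s$ by $w_s$. Then

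$$\mathcal E=\langle\Delta,\Delta\Omega\rangle=\langle N,\Delta\Omega\rangle-\sum_t\langle E_t,\Delta\Omega\rangle .$$

The matrix $X-X_0$ has rank at most $2r$, and scaling its columns does not increase the rank. By (7), the first term on the right is therefore at most $\nu\sum_sw_sd_s\le\nu\sqrt{\Lambda\mathcal E}$. In the other terms, write $\Omega=w_t\mathrm{Id}+(\Omega-w_t\mathrm{Id})$. By (20), (7) and (19),

$$|\langle E_t,\Delta\Omega\rangle|\le w_t\|E_t\|_\star\,\delta_t\Big(\frac{24\gamma^2\delta_t}{\sigma}+\frac{2q}{\xi}\Big)\le\frac{w_t}{4q}(2q\nu+\delta_t)\,\delta_t .$$

The last step holds because $\delta_t\le\sqrt{2q}\,\bar d$, so each term in the large parentheses, multiplied by $10\sqrt q\,\gamma$, is at most $1/(8q)$.

Summing over $t$ and applying Cauchy–Schwarz gives

$$\mathcal E\le\nu\sqrt{\Lambda\mathcal E}+\frac\nu2\sqrt{2q\Lambda\mathcal E}+\frac{\mathcal E}2 .$$

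Hence
$$d_{t_0}\le\sqrt{\mathcal E}\le(2+\sqrt{2q})\,\nu\sqrt\Lambda\le\nu\sqrt{24q\xi}\le62q^2\gamma\nu.$$
Since $t_0$ was arbitrary, this is the first claim. Inserting it into (19) gives the second. ∎

We can now prove the main theorem by increasing the noise gradually.

*Proof of Theorem 2.* Fix $\mu>0$ satisfying (11), which is possible by (10). For $0\le\tau\le1$, let $\mathcal L_\tau$ be the data term for $W\odot X_0+\tau N$. Call $\tau$ *good* if $\mathcal L_\tau$ has a stationary point $X$ with $d(X)\le\bar d$. The value $\tau=0$ is good, with $X=X_0$.

Suppose that $\tau$ is good, with stationary point $X$. Lemma 6 and (10) improve the bound on $X$ to
$$d(X)\le62q^2\gamma\nu\le\bar d/2.$$
By Lemma 5, $X$ is $(\sigma/2,2\gamma)$-regular. Condition (8) holds with these constants by (11), because

$$6\sqrt q\,(2\gamma)^2\cdot900q^3\gamma^2\nu\le10^5q^{7/2}\gamma^4\nu.$$

Theorem 1 therefore applies to $X$ and $\mathcal L_\tau$. It remains only to show that $\tau=1$ is good.

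Let $\tau<\tau'\le1$ with $18(\tau'-\tau)\|N\|_F\le\bar d/2$. Suppose that $\operatorname{rank}(Y)\le r$ and $\mathcal L_{\tau'}(Y)\le\mathcal L_{\tau'}(X)$. Then (18) gives

$$\tfrac19\|W\odot(Y-X)\|_F^2\le\mathcal L_\tau(Y)-\mathcal L_\tau(X)\le2(\tau'-\tau)\|N\|_F\|W\odot(Y-X)\|_F .$$

Thus $\|W\odot(Y-X)\|_F\le\bar d/2$, and so $d(Y)\le\bar d$. By Lemma 5, every such $Y$ is $(\sigma/2,2\gamma)$-regular. Its observed entries are uniformly bounded, and then so are all its entries by (6).

These matrices therefore form a nonempty compact set, on which $\mathcal L_{\tau'}$ attains its minimum over all matrices of rank at most $r$. A minimizer has rank $r$, is stationary, and satisfies $d(Y)\le\bar d$. Hence $\tau'$ is good. The permitted step does not depend on $\tau$, so finitely many steps reach $\tau=1$. ∎
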